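# ALGORITHMS FOR NEAR-BEST $n$-TERM COURANT ELEMENT APPROXIMATION: CONSTANTS CLOSE TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-term approximation in $L_p$ ($0<p\le\infty$) by Courant elements on nested planar triangulations with bounded valences and bounded parent-to-child area ratios. Earlier algorithms attain the rate of the best approximation. We show that a simple exchange algorithm nearly attains the best approximation of each individual function. Given $\eta>0$ and a tolerance $\varepsilon$, it uses at most $(1+\eta)n$ terms whenever the best $n$-term error is below $\varepsilon/(1+\eta)$, and in $L_2$ whenever that error is below $\varepsilon$. Hence it generates all the approximation spaces of best approximation, with almost equal norms. For fixed $\eta$, piecewise linear data with $N$ nodal values, and elements no finer than the data, it runs in polynomial time if $p=2$ or $p=\infty$. For $p=\infty$ a variant needs only $N(\log N)^{O(1)}$ arithmetic operations. Unless P = NP, no polynomial-time algorithm can dispense with the additional terms.

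## 1. Introduction

When a surface such as a terrain map is compressed, one prescribes a tolerance and wants to meet it with as few terms as possible. A convergence rate describes how this number grows as the tolerance decreases. It does not tell how many terms are wasted on the given surface at the given tolerance. In this article we show that the waste can be made an arbitrarily small fraction of the total.

Let $\mathcal T=\bigcup_{m\ge0}\mathcal T_m$ be a nested sequence of triangulations of a polygonal domain $E\subset\mathbb R^2$. Denote by $\sigma_n(f)_p$ the error of best $L_p$-approximation to $f$ by combinations of $n$ Courant elements, taken from arbitrary levels. These elements form a redundant system, so there is no canonical expansion from which to select terms.

Karaivanov, Petrushev, and Sharpley [12], building on [6] and [11], developed the "threshold", "trim and cut", and "push the error" algorithms for this problem. Their main result [12, Theorem 5.1] states that, for locally regular triangulations,

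$$A^\alpha_\tau(L_p;\mathbb A)=A^\alpha_\tau(L_p;\sigma)=B^\alpha_\tau(\mathcal T),\qquad 1/\tau=\alpha+1/p, \tag{1.1}$$

with equivalent norms. Here $\alpha>0$ if $p<\infty$, $\alpha>1$ if $p=\infty$, and $\mathbb A$ is the error of any of the algorithms applicable to the given $p$. Dahmen and Petrushev [5] later showed that an improved "push the error" scheme captures all rates of best approximation in the uniform norm, in a general multiresolution setting. These results concern rates and hold up to constant factors.

Bounds for individual functions are known for related problems. Near-best tree approximation [1], [2] competes with adaptively refined meshes, rather than with arbitrary sets of $n$ elements. Guha and Harb [8] gave a polynomial-time approximation scheme for the Haar basis and a quasi-polynomial one for compactly supported wavelet bases. Piecewise constant hierarchies are treated in [13]. For general dictionaries sparse approximation is NP-hard [16].

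Our first goal is to replace the comparison of rates in (1.1) by a comparison for each function and each $n$, with constants close to one. We use the following "exchange" algorithm: as long as some $k$ or fewer terms can be replaced by a smaller number of terms without exceeding the tolerance $\varepsilon$, make the replacement. We prove that for $0<p\le\infty$ and $0<\eta\le1$ there is a $k$, bounded by a power of $1/\eta$ times a constant, for which the final set of terms $\Lambda$ satisfies

$$\#\Lambda\le(1+\eta)n\qquad\text{whenever}\qquad \sigma_n(f)_p<\frac{\varepsilon}{1+\eta}. \tag{1.2}$$

For $p=2$ it suffices that $\sigma_n(f)_2<\varepsilon$. Consequently, for this algorithm the first equality in (1.1) holds for all the spaces $A^\gamma_q(L_p)$, $\gamma>0$, $0<p,q\le\infty$, and the ratio of the norms lies between $1$ and $(1+\eta)^{1+\gamma}$. We assume only bounded valences and bounded parent-to-child area ratios. Neighboring triangles need not have comparable areas, as they must in [12].

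Our second goal is to determine the cost of (1.2). With infinitely many levels the search for an exchange is an idealized step. For piecewise linear data with $N$ nodal values, and elements no finer than the data, the algorithm is finite. It then runs in polynomial time for fixed $\eta$ and $p\in\{2,\infty\}$. For such data in the uniform norm we develop a "sweep" algorithm, which achieves (1.2) against elements of all levels in $N(\log N)^{O(1)}$ arithmetic operations. We also show that the factor in front of $n$ cannot be removed in polynomial time unless P = NP, however large a factor is allowed in the error.

The method of analyzing local search by cutting the union of two solutions into small pieces is due to Mustafa and Ray [15] and Chan and Har-Peled [3]. See also [9], and [4] for the balancing of pieces under a budget. Cutting at a random radius is likewise a standard device. In our problem the terms carry real coefficients, cancel one another, and overlap across arbitrarily many levels, and a cut must not increase the error beyond the tolerance. The main work is a decomposition lemma that meets these requirements. Its gluing functions are a form of the truncated hierarchical basis of [7].

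In §2 we describe the setting and state the decomposition lemma. The two algorithms are analyzed in §3. Section 4 contains the hardness result, §5 identifies the approximation spaces, and §6 lists some limitations. The decomposition lemma is proved in the Appendix.

Positive constants $c,c_0,c_1,\dots$ depend only on $r$, $N_0$, $\#\mathcal T_0$ (see §2.1) and, in $L_p$-estimates, on $p$. The value of $c$ may change from line to line. As usual, $L_\infty(E)$ stands for $C(E)$.

## 2. Preliminaries

**2.1. Triangulations.** We assume the following throughout.

- (a) Each $\mathcal T_m$ is a finite triangulation of $E$ in which two triangles meet in a common edge, in a common vertex, or not at all, and $\mathcal T_{m+1}$ refines $\mathcal T_m$.
- (b) Each triangle $\Delta$ has at least two children, and each child has area at least $r|\Delta|$, where $r>0$. Thus there are at most $M_0:=\lfloor1/r\rfloor$ children.
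- (c) On each level at most $N_0$ triangles share a vertex, where $N_0\ge3$.

The locally regular triangulations of [12] satisfy these conditions, provided that the copies of a multiple boundary vertex are regarded as distinct points. We write $\ell(\Delta)$ for the level of $\Delta$ and $\operatorname{osc}_\Delta P:=\max_\Delta P-\min_\Delta P$.

**Lemma 2.1.** *There are $c_0\ge1$ and $0<\lambda<1$ such that, if $\Delta'\subset\Delta$, $\ell(\Delta')=\ell(\Delta)+j$, and $P$ is affine, then*
$$\operatorname{osc}_{\Delta'}P\le c_0\lambda^j\operatorname{osc}_\Delta P .$$

*Proof.* In a chain of nested triangles with a common vertex, the angle at that vertex decreases at most $N_0-1$ times, because each decrease raises the valence. Hence no edge survives $2N_0$ refinements: the triangles based on it would lose angle at one of its ends at every step.

It suffices to obtain the factor $1-r^{j}/4$ for $j=2N_0^2$. We may assume that $P(\Delta)=[0,1]$. Replacing $P$ by $1-P$ if necessary, we may also assume that $P(a)=0$ at a vertex $a$ of $\Delta$ and $P\ge1/2$ at the other two.

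Suppose $a\notin\Delta'$, and let $x\in\Delta'$. The segment $[a,x]$ meets the side $[b_1,b_2]$ of some triangle $[a,b_1,b_2]\subset\Delta$ of level $\ell(\Delta')$. Write the point of intersection as $z=a+s(z'-a)$, with $z'$ on the side of $\Delta$ opposite to $a$. Then
$$r^j|\Delta|\le|[a,b_1,z]|+|[a,z,b_2]|\le2s|\Delta|,$$
and so $P(x)\ge P(z)\ge s/2\ge r^j/4$.

Suppose $a\in\Delta'$. The chain from $\Delta$ to $\Delta'$ contains $2N_0$ consecutive steps during which the angle at $a$ is constant. They lead from a triangle $[a,b_1,b_2]$ to $[a,b_1',b_2']$, where $b_i'=a+s_i(b_i-a)$ and $s_i<1$. The segment $[b_i',b_i]$ contains an edge of a subtriangle of $[a,b_1,b_2]$ that is $2N_0$ levels finer. Comparing areas gives $1-s_i\ge r^{2N_0}$. Therefore $P\le1-r^{2N_0}$ on $\Delta'$. □

Applying the lemma to the barycentric coordinates of $\Delta$, we obtain

$$\Big|\bigcup\{\Delta'\subset\Delta:\ \ell(\Delta')=\ell(\Delta)+j,\ \Delta'\cap\partial\Delta\ne\emptyset\}\Big|\le6c_0\lambda^j|\Delta|. \tag{2.1}$$

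The lemma also shows that the diameters of the triangles tend to zero.

**2.2. Courant elements and $n$-term approximation.** Let $\mathcal V_m$ be the set of vertices of $\mathcal T_m$, and let $\mathcal S_m$ be the space of continuous piecewise linear functions on $\mathcal T_m$. The union of these spaces is dense in $L_p(E)$.

An *index* is a pair $\theta=(m,v)$ with $v\in\mathcal V_m$. We write $\ell(\theta):=m$ and $v_\theta:=v$. The Courant element $\varphi_\theta\in\mathcal S_m$ equals $1$ at $v$ and $0$ at the other vertices, and its support is the cell $\Omega_\theta$. Each triangle has three indices, given by its level and its vertices. Let $\Theta_m$ be the set of indices of level $m$, and let $\Theta^J:=\bigcup_{m\le J}\Theta_m$ for $0\le J\le\infty$. We abbreviate $\operatorname{span}\{\varphi_\theta:\theta\in\Lambda\}$ to $\operatorname{span}\Lambda$.

Let $\Sigma_n$ be the union of the spaces $\operatorname{span}\Lambda$ with $\#\Lambda\le n$, so that $\sigma_n(f)_p=\inf_{S\in\Sigma_n}\|f-S\|_p$. A finite set $\Lambda$ is *$\varepsilon$-admissible* for $f$ if $\|f-S\|_p\le\varepsilon$ for some $S\in\operatorname{span}\Lambda$. Define
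$$n_J(f,\varepsilon)_p:=\inf\{\#\Lambda:\ \Lambda\subset\Theta^J\text{ is $\varepsilon$-admissible}\}.$$
Nodal interpolation $I_J$ onto $\mathcal S_J$ maps each Courant element to zero or to a Courant element of level at most $J$, and it does not increase the uniform norm. Hence

$$n_J(f,\varepsilon)_\infty=n_\infty(f,\varepsilon)_\infty\qquad\text{for } f\in\mathcal S_J. \tag{2.2}$$

The elements of one level are nonnegative and sum to $1$, and at most three of them are nonzero at any point. For $m\ge\ell(\xi)$ we have $\varphi_\xi=\sum_{\theta\in\Theta_m}\varphi_\xi(v_\theta)\varphi_\theta$. Therefore

$$\ell(\theta)\ge\ell(\xi),\ \ \varphi_\xi(v_\theta)>0\quad\Longrightarrow\quad\{\varphi_\theta>0\}\subset\{\varphi_\xi>0\}. \tag{2.3}$$

**2.3. Local decomposition.** Given $J$ and an integer $Q\ge1$, put
$$U_\xi(t):=\{\theta\in\Theta^J:\ \ell(\theta)\ge\ell(\xi)+Q,\ \varphi_\xi(v_\theta)>t\},\qquad U_\xi:=U_\xi(0),$$
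and define the *core* of $\xi$ by $C_\xi:=\{\theta\in U_\xi:\varphi_\xi(v_\theta)\ge1/3\}$. We also use a *root* symbol $*$, with $\ell(*):=-1$, $\varphi_*:=1$, and $U_*:=\Theta^J$.

**Lemma 2.2.** *Let $K\ge M_0^Q$ and $X\subset\Theta^J$.*

*(a) If $\#(X\cap C_\zeta)<K$ for all $\zeta$ of level $\ell(\xi)+1$, then at most $c_1K$ indices $\theta\in X$ satisfy $\ell(\theta)\ge\ell(\xi)$ and $v_\theta\in\Omega_\xi$.*

*(b) If $\#(X\cap C_\zeta)<K$ for all $\zeta\in\Theta_0$, then $\#X\le c_1K$.*

*Proof.* In (a), at most $6N_0M_0^Q$ such indices have level at most $\ell(\xi)+Q$. Each of the others lies in the core of one of the at most $3N_0M_0$ indices of level $\ell(\xi)+1$ with vertex in $\Omega_\xi$. Part (b) is proved in the same way, with $E$ in place of $\Omega_\xi$. □

The next lemma splits an arbitrary combination of Courant elements into pieces of bounded size, at the price of few auxiliary terms. Part (d) and the set $\Pi$ are needed only in §3.2.

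**Lemma 2.3** (Decomposition lemma). *For each $0<\delta\le1/12$ there are integers $Q\ge1$ and $M_0^Q\le K\le K_1\le c\delta^{-c}$ with the following property. Let $0<p\le\infty$ and $0\le J\le\infty$. Let $\Gamma\subset\Theta^J$ be finite and nonempty, let $g=\sum_{\theta\in\Gamma}a_\theta\varphi_\theta$, and let $\Pi\subset\Theta^J$ satisfy $\#\Pi\le\#\Gamma/K$.*

*Then there are $R<\#\Gamma$, a partition $\Gamma=\Gamma_0\cup\dots\cup\Gamma_R$ (empty parts allowed), sets $H_i\subset\Theta^J$, and functions $g_i$ with $g=\sum_{i=0}^Rg_i$, such that:*

*(a) We have $g_i-\sum_{\theta\in\Gamma_i}a_\theta\varphi_\theta\in\operatorname{span}H_i$, $\ \#\Gamma_i+\#H_i\le K_1$, and $\sum_i\#H_i\le72\delta\,\#\Gamma$.*

*(b) For each $i$ and each $x\in E$ (each $x\in\mathcal V_J$ if $J<\infty$) there is $\chi\in[0,1]$ with*
$$|g_i(x)-\chi g(x)|\le\delta\chi\|g\|_\infty .$$

*(c) If $p<\infty$, there is a measurable set $Z\subset E$ such that at each point outside $Z$ at most one $g_i$ is nonzero, and*
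$$\int_ZF^p\le c\delta\|g\|_p^p,\qquad F:=\Big(\sum_i|g_i|^{p^*}\Big)^{1/p^*},\quad p^*:=\min\{p,1\}.$$

*(d) There are $\xi_0=*$ and distinct $\xi_1,\dots,\xi_R\in\Theta^J$ such that $\Gamma_i\cup H_i\subset U_{\xi_i}$, and $\Gamma_i\cap C_\zeta=\emptyset$ whenever $\zeta\in\Pi$ and $\ell(\zeta)>\ell(\xi_i)$.*

The factor $\chi$ on the right in (b) is essential. It allows a piece to be added to an approximant whose error already equals the tolerance.

## 3. Algorithms for $n$-term Courant element approximation

**3.1. "Exchange" algorithm ($0<p\le\infty$).** Fix $J$, a tolerance $\varepsilon\ge0$, and an integer $k$.

• **Description of the algorithm.**

**Step 1** (*Initialize*). Take any $\varepsilon$-admissible $\Lambda\subset\Theta^J$. One exists if $J=\infty$ and $\varepsilon>0$. If $f\in\mathcal S_J$, one may take $\Lambda=\Theta_J$.

**Step 2** (*Exchange*). While there is an $\varepsilon$-admissible $\Lambda'\subset\Theta^J$ with $\#\Lambda'<\#\Lambda$ and $\#(\Lambda\setminus\Lambda')\le k$, replace $\Lambda$ by $\Lambda'$.

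**Step 3** (*Output*). Return a best approximation to $f$ from $\operatorname{span}\Lambda$.

An admissible set that allows no exchange is called *$k$-minimal*.

Suppose that $J<\infty$, $f\in\mathcal S_J$, and $N:=\#\mathcal V_J$. Starting from $\Theta_J$, there are at most $N$ exchanges. Since $\#\Theta^J\le cN$, each is found by testing at most $(cN)^{2k}$ sets. A test is a linear best approximation problem, namely a linear program if $p=\infty$ and a least squares problem if $p=2$. In these two cases the algorithm runs in polynomial time on rational input, for fixed $k$.

• **Error estimation.**

**Theorem 3.1.** *Let $0<p\le\infty$ and $0<\eta\le1$. There is an integer $k\le c\eta^{-c}$ with the following property. Let $0\le J\le\infty$, $\varepsilon\ge0$, and $f\in L_p(E)$, with $f\in\mathcal S_J$ in the case $p=\infty$, $J<\infty$. Then every $k$-minimal $\varepsilon$-admissible set $\Lambda\subset\Theta^J$ satisfies*
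$$\#\Lambda\le(1+\eta)\,n_J\Big(f,\frac{\varepsilon}{1+\eta}\Big)_p. \tag{3.1}$$
*If $p=2$, then*
$$\#\Lambda\le(1+\eta)\,n_J(f,\varepsilon)_2. \tag{3.2}$$

We need a consequence of the one-dimensional Steinitz rearrangement argument.

**Lemma 3.2.** *Let $z_0,\dots,z_R$ satisfy $|z_i|\le K_1$ and have mean $\bar z\le-\eta/8$. Then $\{0,\dots,R\}$ can be partitioned into groups $I$ with $\#I\le66K_1/\eta$ and $\sum_{i\in I}z_i<0$.*

*Proof.* Order the numbers $z_i-\bar z$ so that each has sign opposite to that of the preceding partial sum, when this sum is nonzero. All partial sums then lie in $[-2K_1,2K_1]$. Hence any $l\ge T:=\lfloor32K_1/\eta\rfloor+1$ consecutive $z_i$ have sum at most $4K_1-l\eta/8<0$. Cut the sequence into runs of length between $T$ and $2T$, or use a single group if $R+1<T$. □

*Proof of Theorem 3.1.* Let $\delta\le\eta/1000$; further restrictions on $\delta$ appear below. Take $K_1$ from Lemma 2.3, and put $k:=\lceil66K_1^2/\eta\rceil$. Let $\varepsilon^*:=\varepsilon$ if $p=2$, and $\varepsilon^*:=\varepsilon/(1+\eta)$ otherwise.

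Suppose that $\Lambda$ is $\varepsilon$-admissible, $\Lambda^*\subset\Theta^J$ is $\varepsilon^*$-admissible, and $\#\Lambda>(1+\eta)\#\Lambda^*$. We shall find an exchange for $\Lambda$.

Choose $S=\sum_{\theta\in\Lambda}b_\theta\varphi_\theta$ and $S^*=\sum_{\theta\in\Lambda^*}b^*_\theta\varphi_\theta$ with errors at most $\varepsilon$ and $\varepsilon^*$. Extend the coefficients by zero, and set
$$u:=f-S,\qquad g:=S^*-S,\qquad\Gamma:=\Lambda\cup\Lambda^*.$$
Thus $\|u\|_p\le\varepsilon$ and $\|u-g\|_p\le\varepsilon^*$. Apply Lemma 2.3 with $a_\theta=b_\theta^*-b_\theta$ and $\Pi=\emptyset$, and put
$$z_i:=\#(\Lambda^*\cap\Gamma_i)+\#H_i-\#(\Lambda\cap\Gamma_i).$$
Then $|z_i|\le K_1$. Since $\#\Lambda-\#\Lambda^*\ge\frac\eta3\#\Gamma$, we have

$$\sum_iz_i\le-\frac\eta3\#\Gamma+72\delta\,\#\Gamma\le-\frac\eta4\#\Gamma. \tag{3.3}$$

For $I\subset\{0,\dots,R\}$ let $g_I:=\sum_{i\in I}g_i$. By Lemma 2.3(a), $S+g_I$ lies in the span of
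$$\Lambda_I:=\Big(\Lambda\setminus\bigcup_{i\in I}\Gamma_i\Big)\cup\bigcup_{i\in I}\big((\Lambda^*\cap\Gamma_i)\cup H_i\big),$$
and

$$\#\Lambda_I\le\#\Lambda+\sum_{i\in I}z_i,\qquad\#(\Lambda\setminus\Lambda_I)\le K_1\#I. \tag{3.4}$$

*Case 1: $p=\infty$.* Take $\delta=\eta/1000$. Since $\|g\|_\infty\le2\varepsilon$, Lemma 2.3(b) gives, for every $i$,

$$|u(x)-g_i(x)|\le(1-\chi)\varepsilon+\frac{\chi\varepsilon}{1+\eta}+2\delta\chi\varepsilon\le\varepsilon. \tag{3.5}$$

If $J<\infty$, this holds at the vertices in $\mathcal V_J$, which suffices because $u-g_i\in\mathcal S_J$. So every $\Lambda_{\{i\}}$ is admissible. By (3.3) some $z_i$ is negative, and $\Lambda_{\{i\}}$ is then an exchange.

*Case 2: $p<\infty$, $p\ne2$.* By (3.3) and $R+1\le\#\Gamma$, Lemma 3.2 applies. For each resulting group $I$, the set $\Lambda_I$ meets the cardinality requirements of an exchange. We show that one of these sets is admissible.

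Put $\Phi(h):=|u-h|^p-|u|^p$. Outside $Z$ we have $\sum_I\Phi(g_I)=\Phi(g)$. On $Z$, each of $\sum_I|\Phi(g_I)|$ and $|\Phi(g)|$ is at most $F^p$ if $p\le1$, and at most $pF(|u|+F)^{p-1}$ if $p>1$. Lemma 2.3(c), the bound $\|g\|_p\le c\varepsilon$, and Hölder's inequality give
$$\sum_I\big(\|u-g_I\|_p^p-\|u\|_p^p\big)\le\|u-g\|_p^p-\|u\|_p^p+c\,\delta^{1/\max\{p,1\}}\varepsilon^p .$$
Take $\delta$ to be a sufficiently small multiple of $\eta^{\max\{p,1\}}$. Then the right side is at most $\varepsilon^p-\|u\|_p^p$. This number is nonnegative, so some summand on the left does not exceed it. For that group, $\|u-g_I\|_p\le\varepsilon$.

*Case 3: $p=2$.* Now there is no room in the tolerance. We create room by going only halfway from $S$ to $S^*$ on a small share of the pieces. We may assume that $\#\Gamma\ge16K_1/\eta$, since otherwise $\#\Lambda\le k$ and $\Lambda^*$ itself is an exchange.

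Let $s:=\lceil16/\eta\rceil$. Distribute the numbers $0,\dots,R$ among $s$ classes $D$, always adding to a class with the least current value of $\sum_{i\in D}\#\Gamma_i$. In the end every class satisfies
$$\sum_{i\in D}\#\Gamma_i\le\frac{\#\Gamma}s+K_1\le\frac\eta8\#\Gamma. \tag{3.6}$$
Put
$$e_i(t):=-2t\langle u,g_i\rangle+t^2\int_{E\setminus Z}g_i^2,\qquad A:=\|u-g\|_2^2-\|u\|_2^2 .$$
Then
$$\sum_ie_i(t)\le-2t\langle u,g\rangle+t^2\|g\|_2^2=tA-t(1-t)\|g\|_2^2 .$$
For a class $D$, let $t_i:=1/2$ if $i\in D$ and $t_i:=1$ otherwise. Averaging over the classes, we find one for which
$$\sum_ie_i(t_i)\le\Big(1-\frac1{2s}\Big)A-\frac{\|g\|_2^2}{4s}.$$

For $i\in D$ we keep the old indices $\Lambda\cap\Gamma_i$ in $\Lambda_I$. Accordingly, we replace $z_i$ by $z_i+\#(\Lambda\cap\Gamma_i)$ for these $i$. With this change (3.4) still holds, and $S+h_I\in\operatorname{span}\Lambda_I$ for $h_I:=\sum_{i\in I}t_ig_i$. By (3.3) and (3.6), Lemma 3.2 still applies. For the resulting groups,
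$$\sum_I\big(\|u-h_I\|_2^2-\|u\|_2^2\big)\le\sum_ie_i(t_i)+\int_ZF^2\le\Big(1-\frac1{2s}\Big)A,$$
provided that $\delta$ is a sufficiently small multiple of $\eta$. Since $A\le\varepsilon^2-\|u\|_2^2$ and the latter is nonnegative, we conclude as in Case 2. □

**3.2. "Sweep" algorithm ($p=\infty$ only).** Let $J<\infty$, $f\in\mathcal S_J$, and $N:=\#\mathcal V_J$. We now restrict the exchanges to a short list of groups and perform many of them at once. Take $Q$, $K$, $K_1$ from Lemma 2.3 with $\delta=\eta/1000$. For $\xi\in\Theta^J\cup\{*\}$, let
$$Y_\xi:=\{v\in\mathcal V_J:\varphi_\xi(v)>0\}.$$

• **Description of the algorithm.** We maintain $S=\sum_{\theta\in\Lambda}b_\theta\varphi_\theta$ with $\|f-S\|_\infty\le\varepsilon$, starting from $S=f$ and $\Lambda=\Theta_J$. The following sweep is repeated $\lceil12N_0K_1(J+2)\eta^{-1}\ln(2N)\rceil$ times.

**Step 1** (*Form groups*). Set $X:=\Lambda$ and $\Pi:=\emptyset$. For $m=J,\dots,0$ do the following. First record $A_\xi:=X\cap U_\xi$ for all $\xi\in\Theta_m$. Then run through $\xi\in\Theta_m$, and whenever $\#(X\cap C_\xi)\ge K$, put $\xi$ into $\Pi$ and delete $C_\xi$ from $X$. After level $0$, set $A_*:=X$.

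**Step 2** (*Test*). For each $\xi\in\Theta^J\cup\{*\}$, look for $B\subset U_\xi$ with $\#B<\#A_\xi$ and for $h\in\operatorname{span}B$ such that
$$|u_\xi(v)-h(v)|\le\varepsilon\quad(v\in Y_\xi),\qquad u_\xi:=f-S+\sum_{\theta\in A_\xi}b_\theta\varphi_\theta. \tag{3.7}$$
If they exist, call $\xi$ *improvable*.

**Step 3** (*Replace*). Run through the improvable $\xi$ from fine to coarse levels. Replace the terms indexed by $A_\xi$ with the terms of $h$, unless $Y_\xi$ meets $Y_\zeta$ for some $\zeta$ at which a replacement has been made in this sweep.

• **Error estimation and cost.**

**Theorem 3.3.** *Let $0<\eta\le1$, $\varepsilon\ge0$, $J<\infty$, and $f\in\mathcal S_J$. The output of the "sweep" algorithm satisfies*
$$\|f-S\|_\infty\le\varepsilon,\qquad\#\Lambda\le(1+\eta)\,n_\infty\Big(f,\frac\varepsilon{1+\eta}\Big)_\infty. \tag{3.8}$$
*It can be computed with at most $C(\eta)N(\log N)^{c\eta^{-c}}$ arithmetic operations and comparisons, where $C(\eta)$ depends only on $\eta$, $r$, $N_0$, and $\#\mathcal T_0$.*

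*Proof.* By (2.3), a replacement at $\xi$ changes the nodal values of $S$ only on $Y_\xi$. The replacements in one sweep have disjoint sets $Y_\xi$, and hence disjoint sets $U_\xi$. So the error stays at most $\varepsilon$, and each replacement lowers $\#\Lambda$.

Step 1 yields $\#\Pi\le\#\Lambda/K$ and
$$A_\xi=(\Lambda\cap U_\xi)\setminus\bigcup\{C_\zeta:\ \zeta\in\Pi,\ \ell(\zeta)>\ell(\xi)\}.$$
By Lemma 2.2, $\#A_\xi\le c_1K$.

Suppose that the bound on $\#\Lambda$ in (3.8) fails at the start of a sweep. In view of (2.2), we can repeat the construction in the proof of Theorem 3.1, now with the set $\Pi$ from Step 1. By (3.3), at least $\eta\#\Lambda/(4K_1)$ of the numbers $z_i$ are negative. For each such $i$, Lemma 2.3(d) gives $\Lambda\cap\Gamma_i\subset A_{\xi_i}$. Put
$$B:=(A_{\xi_i}\setminus\Gamma_i)\cup(\Lambda^*\cap\Gamma_i)\cup H_i,\qquad h:=g_i+\sum_{\theta\in A_{\xi_i}}b_\theta\varphi_\theta .$$
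Then $B\subset U_{\xi_i}$, $\#B\le\#A_{\xi_i}+z_i$, and $h\in\operatorname{span}B$. Moreover, (3.7) follows from (3.5). Thus $\xi_i$ is improvable.

If $0\le\ell(\xi)\le\ell(\zeta)$ and $Y_\xi\cap Y_\zeta\ne\emptyset$, then $\xi$ is an index of a triangle that contains one of the triangles of $\Omega_\zeta$. A replacement at $\zeta$ therefore accounts for at most $3N_0(J+2)$ improvable indices, including $\zeta$ and the root. Hence the sweep lowers $\#\Lambda$ by at least
$$\frac{\eta\,\#\Lambda}{12N_0K_1(J+2)}.$$
If this happened in every sweep, the final $\Lambda$ would be empty. So (3.8) holds at some stage, and it persists afterwards.

We turn to the cost. We have $2^J\le\#\mathcal T_J\le N_0N$. At each vertex at most $3(J+1)$ of the elements are nonzero, and we tabulate their values. In particular $\sum_\xi\#Y_\xi\le3(J+2)N$, and Steps 1 and 3 take $O(N(J+2)^2)$ operations.

Step 2 is carried out by a search tree, starting from $B=\emptyset$. For a given $B$, (3.7) is a linear feasibility problem in fewer than $c_1K$ unknowns. It is solved in $C(\eta)\#Y_\xi$ operations by Megiddo's theorem on linear programming in fixed dimension [14].

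If the problem is infeasible, we find a minimal set $Y'\subset Y_\xi$ on which it is infeasible. By Helly's theorem, $\#Y'\le\#B+1$. To find $Y'$, locate by bisection the shortest infeasible initial segment of the list $Y_\xi$, retain its last point, and repeat on the preceding points, always including the retained ones. This takes $C(\eta)\log N$ further programs.

Every feasible superset of $B$ contains a new element that is nonzero somewhere on $Y'$. There are at most $3(J+1)c_1K$ such elements in $U_\xi$. We branch on them as long as the enlarged set has fewer than $\#A_\xi$ members. This search is exhaustive, and its tree has at most $(cK(J+1))^{c_1K}$ nodes. Summing over $\xi$ and over the sweeps gives the stated bound. □

## 4. Complexity of best $n$-term Courant element approximation

In this section $E=[0,1]^2$, and $\mathcal T_m$ is obtained by cutting the dyadic squares of side $2^{-m}$ along parallel diagonals. We use two known facts.

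- *Edge multiway cut* asks for the least number $\mu$ of edges whose removal separates given terminals $t_1,t_2,\dots$ of a graph from one another. It is NP-hard for planar graphs of maximum degree three [10, Theorem 1.1].
- Such a graph has a subdivision that is a subgraph of a square grid of polynomial size, and the embedding can be found in polynomial time [18], [17].

**Theorem 4.1.** *Given $n$ and the rational nodal values of $f\in\mathcal S_J$, where $J$ is part of the input, it is NP-hard to decide whether $f\in\Sigma_n$. Consequently, unless P = NP, there are no $0<p\le\infty$ and $b<\infty$ for which a polynomial-time algorithm always returns $S\in\Sigma_n$ with $\|f-S\|_p\le b\,\sigma_n(f)_p$.*

*Proof.* The cut number $\mu$ is the least number of edges $xx'$ with $y(x)\ne y(x')$, over all real functions $y$ on the vertices with $y(t_j)=j$. Replace each $t_j$ by leaves labeled $j$, one for each incident edge, and subdivide the edges. Neither operation changes $\mu$. We may also allow a leaf to disagree with its label at cost one, because correcting it spoils at most one edge.

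We can thus assume that the graph lies in the square grid $\mathcal V_m$, with $2^m$ polynomial in its size. Put $J:=m+1$ and $N:=\#\mathcal V_J$.

Let $\operatorname{sgn}(x)=\pm1$ be the checkerboard sign on $\mathcal V_m$. For $s\in\mathcal S_m$, the function $y=\operatorname{sgn}\cdot s$ takes equal values at the ends of a grid edge exactly when $s$ vanishes at the midpoint. Let $Y\subset\mathcal V_J$ consist of the labeled leaves and the midpoints of the edges of the graph. Let $f_0\in\mathcal S_J$ equal $j\operatorname{sgn}(x)$ at each leaf $x$ labeled $j$, and $0$ at all other vertices. Then

$$\mu=\min_{s\in\mathcal S_m}\#\{v\in Y:\ s(v)\ne f_0(v)\}. \tag{4.1}$$

Let $f_1,\dots,f_l$ be the Courant elements with indices in $\Theta_m\cup\{(J,v):v\notin Y\}$. Let $V$ be their span, and let $d:=\dim V$. We claim that the least size of a set $\Lambda\subset\Theta^J$ whose span contains $f_0,\dots,f_l$ is $d+\mu$.

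For the upper bound, take a basis of $V$ among $f_1,\dots,f_l$, and add the indices $(J,v)$ for the $\mu$ exceptional points in (4.1). Conversely, for any such $\Lambda$ the quotient $(\operatorname{span}\Lambda)/V$ has dimension at most $\#\Lambda-d$. It has a basis of elements with indices $(J,v)$, $v\in Y$, because all the other elements of level at most $J$ lie in $V$. Hence $f_0$ agrees with some $s\in\mathcal S_m$ at all but at most $\#\Lambda-d$ points of $Y$. The claim follows from (4.1).

Finally, put
$$W:=N!\,2^{JN},\qquad T:=2^JN^2W+1,\qquad f:=\sum_{j=0}^lT^jf_j .$$
The nodal values of $f$ have polynomially many digits. For $\theta\in\Theta^J$, the nodal values of $2^J\varphi_\theta$ are integers in $[0,2^J]$. By Cramer's rule, $\operatorname{span}\Lambda$ is therefore the common kernel of linear forms $\psi$ in the nodal values with integer coefficients bounded by $W$. The numbers $2^J\psi(f_j)$ are integers of modulus less than $T$, so $\psi(f)=0$ forces all of them to vanish. Thus $f\in\operatorname{span}\Lambda$ if and only if all the $f_j$ belong to $\operatorname{span}\Lambda$. By (2.2), $f\in\Sigma_n$ if and only if $\mu\le n-d$.

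An algorithm as in the second assertion would decide this, since its output satisfies $I_JS=f$ exactly when $f\in\Sigma_n$. □

Taking $\varepsilon=0$, we see that the leading factor $1+\eta$ in (3.1), (3.2), and (3.8) cannot be replaced by $1$ for any polynomial-time algorithm, unless P = NP.

## 5. Approximation spaces for the algorithms

Apply the "exchange" algorithm with $J=\infty$ and with $k$ from Theorem 3.1. Let $\Lambda_\varepsilon$ and $S_\varepsilon$ be its output for the tolerance $\varepsilon>0$, with any choices in Steps 1–3. Following [12], define
$$\mathbb A_n^X(f)_p:=\inf\{\|f-S_\varepsilon\|_p:\ \#\Lambda_\varepsilon\le n\}.$$
For $e_n=\sigma_n(f)_p$ or $e_n=\mathbb A_n^X(f)_p$, $n\ge0$, put
$$\|f\|_{A_q^\gamma(L_p;e)}:=\Big(\int_0^\infty\big(t^\gamma e_{\lfloor t\rfloor}\big)^q\,\frac{dt}t\Big)^{1/q},$$
with a supremum if $q=\infty$. Since $e_0=\|f\|_p$, this is equivalent to the discrete expression used in [12].

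**Theorem 5.1.** *Let $\mathcal T$ satisfy the conditions of §2.1, and let $0<p\le\infty$ and $0<\eta\le1$.*

*(a) For every $f\in L_p(E)$ and every $n\ge0$,*
$$\mathbb A^X_{\lfloor(1+\eta)n\rfloor}(f)_p\le(1+\eta)\,\sigma_n(f)_p .$$
*If $p=2$, the factor on the right can be omitted.*

*(b) For all $\gamma>0$ and $0<q\le\infty$,*
$$\|f\|_{A^\gamma_q(L_p;\sigma)}\le\|f\|_{A^\gamma_q(L_p;\mathbb A^X)}\le(1+\eta)^{1+\gamma}\|f\|_{A^\gamma_q(L_p;\sigma)} .$$

*(c) If $\mathcal T$ is locally regular and $\alpha$, $\tau$ are as in (1.1), then $A^\alpha_\tau(L_p;\mathbb A^X)=B^\alpha_\tau(\mathcal T)$ with equivalent norms.*

*For $p=\infty$ and $f\in\mathcal S_J$, $J<\infty$, the inequalities in (a) and (b) also hold for the "sweep" algorithm.*

*Proof.* If $\varepsilon>(1+\eta)\sigma_n(f)_p$, then $n_\infty(f,\varepsilon/(1+\eta))_p\le n$. Hence $\#\Lambda_\varepsilon\le(1+\eta)n$ by (3.1), while $\|f-S_\varepsilon\|_p\le\varepsilon$. This proves (a). For $p=2$ use (3.2), and for the "sweep" algorithm use (3.8).

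By (a) and monotonicity,
$$\sigma_{\lfloor t\rfloor}(f)_p\le\mathbb A^X_{\lfloor t\rfloor}(f)_p\le(1+\eta)\,\sigma_{\lfloor t/(1+\eta)\rfloor}(f)_p,\qquad t>0.$$
A change of variable gives (b). Part (c) follows from (b) and the second equality in (1.1). □

## 6. Concluding remarks

Theorem 5.1 concerns the algorithms of §3, and we make no new claim about the three algorithms of [12]. The output of any of those can, however, be used to start the "exchange" algorithm, which never increases the number of terms.

Our results are theoretical. The values of $k$ and $K$ that come from the proofs are far too large for computation, and we have not studied how small values perform. For $p<\infty$ and finite $J$, the comparison is with elements of level at most $J$, because (2.2) is available only in the uniform norm.

For $p=2$, the loss of $\eta n$ terms is the only loss, and by Theorem 4.1 some loss is unavoidable in polynomial time unless P = NP. We do not know whether the factor $1+\eta$ in the tolerance can be removed efficiently for $p\ne2$. We also do not know whether the cost bound of Theorem 3.3 can be attained for $p<\infty$.

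## Appendix. Proof of the decomposition lemma

We first build a tree of triangles adapted to $\Gamma$. We then color the indices so that few triangles of the tree see two colors. Finally, we define one piece $g_i$ for each color.

Let $c_2\ge8$ be a large constant. Let $L\ge1$ be the least integer with $2c_0\lambda^L\le\delta$, and let $Q\ge L$ be the least integer with $c_2M_0^L\lambda^Q\le\delta$. Put $K:=\lceil c_2M_0^Q/\delta\rceil$. Then $K\le c\delta^{-c}$.

• **The tree.** Call a triangle $\Delta$ *occupied* if $\varphi_\theta\not\equiv0$ on $\Delta$ for some $\theta\in\Gamma$ with $\ell(\theta)>\ell(\Delta)$. Such a $\theta$ is then an index of a subtriangle of $\Delta$. The parent of an occupied triangle is occupied. The maximal unoccupied triangles form a finite partition $\mathcal P_0$ of $E$, and $g$ is affine on each of them.

Refine each $\Delta_0\in\mathcal P_0$ down to level $\min\{\ell(\Delta_0)+L,J\}$, and call the resulting triangles *leaves*. Let $\mathcal R$ consist of the leaves and all their ancestors, and let $G$ be the set of indices of the triangles in $\mathcal R$. Two properties follow from the construction.

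- Every triangle with an index in $\Gamma$ belongs to $\mathcal R$, since its parent, if it has one, is occupied. In particular $\Gamma\subset G$.
- If $\Delta\in\mathcal R$ and $\ell(\Delta)>L$, then the ancestor of $\Delta$ of level $\ell(\Delta)-L-1$ is occupied.

The *block* of $\Delta\in\mathcal R$ consists of the indices of $\Delta$ and of its parent, if any. Given a coloring of $\Theta^J$, call $\Delta\in\mathcal R$ *mixed* if its block has more than one color. Call a leaf *split* if its own three indices have more than one color.

**Lemma A.1** (Coloring lemma). *Let weights $w(\Delta)\ge0$ be assigned to the leaves. There are $R\le4\#\Gamma/K$, a coloring $\kappa:\Theta^J\to\{0,\dots,R\}$, and distinct $\xi_0=*,\xi_1,\dots,\xi_R$ such that:*

*(i) at most $4\delta\#\Gamma$ triangles are mixed;*

*(ii) the split leaves have total weight at most $\delta\sum_\Delta w(\Delta)$;*

*(iii) for each $i$, at most $(c_1+1)K$ indices of color $i$ lie in $\Gamma$ or in the block of a mixed triangle;*

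*(iv) the indices of color $i$ lie in $U_{\xi_i}$, and outside $C_\zeta$ for every $\zeta\in\Pi$ with $\ell(\zeta)>\ell(\xi_i)$.*

*Proof.* Initially all indices have color $0$, which we call *blank*. At any stage, let $X$ be the set of blank indices that lie in $\Gamma$ or in the block of a mixed triangle. Call $\xi\in\Theta^J$ *eligible* if it has not been chosen before and either $\xi\in\Pi$ or $\#(X\cap C_\xi)\ge K$.

At step $i\ge1$, choose an eligible $\xi_i$ of maximal level and a threshold $t\in(0,1/3)$, specified below. Give color $i$ to all blank indices in $U_{\xi_i}(t)$. Stop when nothing is eligible. Since $X\subset G$, only finitely many indices can ever be eligible, so the process stops.

After $\xi_i$ has been chosen, its core contains no blank index. This gives (iv). It also shows that Lemma 2.2(a) applies to $X$ and $\xi_i$ just before step $i$, and that Lemma 2.2(b) applies to $X$ at the end. A mixed triangle stays mixed, and a triangle can become mixed only if its whole block is blank. The analogous statements hold for split leaves.

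*Choice of the threshold.* Write $\xi=\xi_i$ and $m=\ell(\xi)$. Let $\nu(t)$ be the number of triangles that become mixed at this step. Such a triangle has level $j\ge m+Q$, and its parent lies in $\Omega_\xi$. At most $N_0M_0^Q$ of them have $j=m+Q$. If $j>m+Q$, then $t$ must lie in the range of $\varphi_\xi$ on the parent. By Lemma 2.1, this range has length at most $c_0\lambda^{j-1-m}$.

We claim that, for each $j>m+Q$, at most $c_1KN_0M_0^{L+1}$ triangles $\Delta\in\mathcal R$ of level $j$ in $\Omega_\xi$ have a blank block. Indeed, the ancestor $\hat\Delta$ of $\Delta$ of level $j-L-1\ge m$ is occupied and lies in $\Omega_\xi$. It contains a triangle $\Delta^*\in\mathcal R$ with an index $\theta\in\Gamma$. Follow the path in $\mathcal R$ from $\Delta$ up to $\hat\Delta$ and then down to $\Delta^*$.

If all triangles on the path have only blank indices, then $\theta\in X$. Otherwise there are two consecutive triangles, exactly one of which has only blank indices. The finer of the two is mixed, so these blank indices belong to $X$. In either case $X$ contains an index of level at least $m$ with vertex in $\hat\Delta$. By Lemma 2.2(a), there are at most $c_1KN_0$ possibilities for $\hat\Delta$, and the claim follows.

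Consequently, if $c_2$ is large enough, the mean of $\nu(t)$ over $t\in(0,1/3)$ is at most
$$N_0M_0^Q+3c_0c_1KN_0M_0^{L+1}\frac{\lambda^Q}{1-\lambda}\le\frac{\delta K}3 .$$
Similarly, a leaf can become split only if it lies in $\Omega_\xi$, has level at least $m+Q$, and $\varphi_\xi$ takes the value $t$ on it. So the mean weight of the newly split leaves is at most $3c_0W_\xi$, where
$$W_\xi:=\sum_{\substack{\text{leaves }\Delta\subset\Omega_\xi\\ \ell(\Delta)\ge m+Q}}\lambda^{\ell(\Delta)-m}w(\Delta).$$
By Markov's inequality we can choose $t$ so that $\nu(t)\le\delta K$ and the newly split weight is at most $9c_0W_\xi$.

*Counting.* Each step adds at most $6\delta K\le K/2$ indices to $X$. Each step with $\xi_i\notin\Pi$ removes at least $K$. Hence
$$K(R-\#\Pi)\le\#\Gamma+RK/2 .$$
This gives $R\le4\#\Gamma/K$, and (i) follows.

The $\xi_i$ are distinct, and a leaf lies in three cells of each coarser level. So the total split weight is at most $27c_0\lambda^Q(1-\lambda)^{-1}\sum w(\Delta)$, which gives (ii) for large $c_2$.

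For $i\ge1$, a block that contains color $i$ and is not mixed after step $i$ never becomes mixed. Thus an index counted in (iii) either was in $X\cap U_{\xi_i}$ before step $i$, or lies in the block of a triangle that became mixed at that step. There are at most $c_1K+6\delta K$ of these. For $i=0$, use Lemma 2.2(b). □

• **The pieces.** For a leaf $\Delta\subset\Delta_0\in\mathcal P_0$, put $\bar g_\Delta:=\max_{\Delta_0}|g|$. Apply Lemma A.1 with $w(\Delta):=|\Delta|\,\bar g_\Delta^{\,p}$ if $p<\infty$, and with $w:=0$ if $p=\infty$. Since $K\ge8$, we have $R<\#\Gamma$. Let $\Gamma_i$ be the set of indices of color $i$ in $\Gamma$.

Set $a_\theta:=0$ for $\theta\notin\Gamma$, and let $g^{(m)}:=\sum_{\ell(\theta)\le m}a_\theta\varphi_\theta$. Define $g_i^{(m)}\in\mathcal S_m$ recursively by $g_i^{(-1)}:=0$ and, for $\theta=(m,v)$,

$$g_i^{(m)}(v):=\begin{cases}g^{(m)}(v),&\theta\in G,\ \kappa(\theta)=i,\\ 0,&\theta\in G,\ \kappa(\theta)\ne i,\\ g_i^{(m-1)}(v),&\theta\notin G.\end{cases}\tag{A.1}$$

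Let $g_i$ be $g_i^{(m)}$ for the finest level $m$ of $\mathcal R$. Since $\Gamma\subset G$, induction gives $\sum_ig_i^{(m)}=g^{(m)}$. Hence $\sum_ig_i=g$. Moreover,
$$g_i=\sum_{\theta\in G}d_{i\theta}\varphi_\theta,\qquad d_{i\theta}:=g_i^{(m)}(v)-g_i^{(m-1)}(v)\quad\text{for }\theta=(m,v).$$
Let $H_i$ be the set of $\theta\in G$ for which $d_{i\theta}\ne a_\theta\mathbf 1_{\Gamma_i}(\theta)$.

*Proof of (a).* Let $\theta=(m,v)$ be an index of $\Delta\in\mathcal R$. If the whole block of $\Delta$ has color $i$, then $g_i^{(m)}=g^{(m)}$ and $g_i^{(m-1)}=g^{(m-1)}$ on $\Delta$. If color $i$ is absent from the block, then $g_i^{(m)}$ and $g_i^{(m-1)}$ vanish on $\Delta$. In both cases $\theta\notin H_i$.

So $H_i$ consists of indices of mixed triangles whose blocks contain color $i$. A block has at most six colors, and Lemma A.1(i) gives
$$\sum_i\#H_i\le18\cdot4\delta\,\#\Gamma .$$
An index lies in at most $N_0(1+M_0)$ blocks. Hence Lemma A.1(iii) gives $\#\Gamma_i+\#H_i\le K_1$, where $K_1$ is a constant integer multiple of $K$.

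*Proof of (d).* The assertions about $\Gamma_i$ follow from Lemma A.1(iv). For $i\ge1$ we have $g_i^{(m)}=0$ when $m<\ell(\xi_i)+Q$. By (A.1), (2.3), and induction, every $g_i^{(m)}$ vanishes wherever $\varphi_{\xi_i}$ does. Thus $d_{i\theta}=0$ for $\theta\notin U_{\xi_i}$, and so $H_i\subset U_{\xi_i}$.

• **The pieces on a leaf.** Let $\Delta\subset\Delta_0\in\mathcal P_0$ be a leaf of level $m$, and put
$$G_\Delta:=\{\theta\in G:\ \ell(\theta)\ge m,\ v_\theta\in\Delta\}.$$
We claim that there are functions $\pi_\theta$ on $\Delta$, $\theta\in G_\Delta$, such that on $\Delta$

$$0\le\pi_\theta\le\varphi_\theta,\qquad\sum_{\theta\in G_\Delta}\pi_\theta=1,\qquad g_i=\sum_{\theta\in G_\Delta,\ \kappa(\theta)=i}g(v_\theta)\,\pi_\theta. \tag{A.2}$$

To see this, note that $g^{(j)}=g$ on $\Delta$ for $j\ge m$. We prove (A.2) for $g_i^{(j)}$ by induction on $j\ge m$, using only the indices of level at most $j$. For $\theta\in G_\Delta$ of level $j$, take $\pi_\theta^{(j)}:=\varphi_\theta$. For coarser $\theta\in G_\Delta$, take
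$$\pi_\theta^{(j)}:=\sum_{\zeta\in\Theta_j\setminus G,\ v_\zeta\in\Delta}\pi_\theta^{(j-1)}(v_\zeta)\,\varphi_\zeta .$$
The three properties follow from (A.1) and the refinement identity preceding (2.3). The induction starts because all three indices of $\Delta$ belong to $G$.

*Proof of (b).* Let $x\in\Delta$, and put $\chi:=\sum_{\kappa(\theta)=i}\pi_\theta(x)$. If $m=\ell(\Delta_0)+L$, then Lemma 2.1 gives
$$\operatorname{osc}_\Delta g\le2c_0\lambda^L\|g\|_\infty\le\delta\|g\|_\infty,$$
and (b) follows from (A.2). Otherwise $m=J$. A point $x\in\mathcal V_J\cap\Delta$ is then a vertex of $\Delta$, and $g_i(x)=\chi g(x)$.

*Proof of (c).* Call the leaf $\Delta$ *exposed* if $G_\Delta$ contains an index of level greater than $m$. Such an index belongs to a triangle of $\mathcal R$ that is not contained in $\Delta_0$. Its vertex therefore lies on $\partial\Delta_0$, and hence on $\partial\Delta$. In this situation $m<J$, so that $m=\ell(\Delta_0)+L$. By (2.1), the exposed leaves in $\Delta_0$ have total area at most $3\delta|\Delta_0|$.

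Let $Z$ be the union of the split leaves and the exposed leaves. On any other leaf, $G_\Delta$ has a single color, so at most one $g_i$ is nonzero there. By Lemma A.1(ii) and the equivalence of norms of affine functions on a triangle,
$$\sum_{\text{leaves }\Delta\subset Z}w(\Delta)\le4\delta\sum_{\text{leaves }\Delta}w(\Delta)\le c\delta\|g\|_p^p .$$

It remains to show that $\int_\Delta F^p\le c\,w(\Delta)$ for every leaf. If $p\ge1$, then $F\le\bar g_\Delta$ on $\Delta$ by (A.2). If $p<1$, then (A.2) and (2.1) give
$$\int_\Delta F^p\le\bar g_\Delta^{\,p}\sum_{\theta\in G_\Delta}|\Omega_\theta\cap\Delta|\le\bar g_\Delta^{\,p}|\Delta|\Big(3+18c_0\sum_{j\ge1}\lambda^j\Big),$$
because the indices in $G_\Delta$ of level greater than $m$ have their vertices on $\partial\Delta$. This completes the proof of Lemma 2.3. □
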